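# Influence Maximization in Coordination Games: A Phase Transition at Risk Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Coordination Game model of Zhang and Zhang, a node adopts a new product once the share of its adopting neighbors reaches a random threshold. The greedy algorithm has a guarantee when the distribution function of the thresholds is concave, which excludes bell-shaped densities. We show that on undirected networks there is a second boundary, at mean threshold 1/2, and we classify all unimodal densities. If the mean is at least 1/2, the spread on every network is at most a constant times the total degree of the seeds, so bounded-degree networks admit a constant ratio. If the mean is below 1/2 and the distribution function is not concave, influence maximization is NP-hard to approximate within $n^{1-\epsilon}$, even at bounded degree. For arbitrary distributions and large minimum degree, one explicit number decides whether a small seed set can go viral, except at its critical value. We also give a fast algorithm whose ratio is sublinear in the maximum degree.

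## 1 Introduction

Viral marketing rests on the hope that a few seeds can reach far more people than they know. Kempe et al. [6] turn the choice of seeds into an optimization problem. Zhang and Zhang [20] study this problem in a Coordination Game (CG) model with random payoffs, where everything depends on one threshold distribution $F$. Using [11], they identify concavity of $F$ as the condition for submodularity. Outside that condition they have only experiments.

Concavity says that the most common threshold is zero. It fails as soon as thresholds cluster around a typical positive value. For such populations two basic questions remain. For which $F$ can a small seed set go viral on some network? For which $F$ can good seeds be found efficiently?

In this paper we show that the two questions have essentially the same answer. A coordination game is played on undirected edges, and an edge that brings influence to a node cannot also carry it away. This yields a conservation law that needs no submodularity. For unimodal thresholds, the law limits cascades on all networks exactly when the mean threshold is at least 1/2. Below 1/2, that is, when the new product is risk dominant on average, a cascade can sustain itself. Unless $F$ is concave, it can then evaluate a circuit, and essentially no approximation is possible. Thus an arbitrarily small improvement of the product can move the problem on bounded-degree networks from a constant ratio to $n^{1-\epsilon}$-hardness.

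We then extend the transition to arbitrary distributions. Finally, we show that fast Linear Threshold (LT) algorithms have a guarantee in a non-submodular regime of the CG model.

**Related Work.** Morris [10] proves that a common deterministic threshold above 1/2 rules out contagion. Our conservation law builds on his cut-counting argument. For uniform thresholds, the spread is known to be bounded in terms of the degrees of the seeds [8, 16].

The closest work on random thresholds is by Pęski [13], who introduces an integral criterion called RU-dominance. He shows that every network whose degrees are large enough, depending on $\eta$, is likely to have an equilibrium whose adoption share is within $\eta$ of the RU-dominant outcome. He also constructs contagion waves on lattices. Our number $R$ is a normalized form of his criterion, and Lemma C.1 adapts his wave argument and the potential method for spatially coupled codes [19]. His error is proportional to the whole network, so it does not bound the return on a small budget. Our bounds are proportional to the degrees of the seeds, and for unimodal thresholds they need no degree assumption.

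Hardness within $n^{1-\epsilon}$ is known when the reduction chooses the local functions [6] and for certain deterministic thresholds [3]. Schoenebeck and Tao [15] prove $n^{\tau}$-hardness, for some $\tau>0$, for each fixed 2-quasi-submodular function of the number of active neighbors. Li et al. [7] treat almost submodular functions. Our reduction fixes the random threshold distribution in advance, has bounded degree and the optimal exponent, and works up to the point where hardness stops being true.

## 2 Model

A network $G=(V,E)$ is a simple undirected graph with $n$ nodes, none of them isolated. Node $v$ has neighborhood $N(v)$ and degree $d_v\le\Delta$. For $X\subseteq V$, let $\mathrm{vol}(X)=\sum_{v\in X}d_v$, let $\partial X$ be the set of edges leaving $X$, and let $x_v(X)=|N(v)\cap X|/d_v$.

Node $v$ earns $p_{vA}$ per neighbor with whom it shares the old product and $p_{vB}$ per neighbor with whom it shares the new one. It therefore switches when the adopting share of its neighbors reaches $\delta_v=p_{vA}/(p_{vA}+p_{vB})$. The thresholds $\delta_v\in(0,1]$ are independent, with a fixed distribution function $F$. Put

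$$\mu=\mathbb E\,\delta_v,\qquad \beta=\lim_{x\downarrow0}\frac{F(x)}x,\qquad H(x)=\int_0^xF(t)\,dt .$$

We assume that $\beta\in[0,\infty]$ exists. Note that $H(1)=1-\mu$. All constants may depend on $F$.

**Influence Maximization Problem.** A seed set $S=S_0$ is chosen before the thresholds are drawn, and $S_{t+1}=S_t\cup\{v:x_v(S_t)\ge\delta_v\}$. Let $I$ be the final set of active nodes and $\sigma(S)=\mathbb E|I|$. Given $k\le n$, we maximize $\sigma(S)$ subject to $|S|\le k$. A $\rho$-approximation is a feasible set with spread at least $\mathrm{OPT}/\rho$.

**Unimodal Thresholds.** We call $F$ *unimodal* if it is continuous, convex on $[0,m]$ and concave on $[m,1]$ for some $m\in[0,1]$. Equivalently, it has a density that first rises and then falls. In this case $\beta$ always exists.

**Theorem 2.1.** *Let $F$ be unimodal.*

*(1) If $\mu\ge1/2$, there is a constant $C$ such that $\sigma(S)\le|S|+C|\partial S|$ for every network and every $S$. Hence any $k$ nodes are a $(1+C\Delta)$-approximation. If $\mu>1/2$, then*
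$$\mathbb E\,\mathrm{vol}(I\setminus S)\le\frac{|\partial S|}{2\mu-1}.$$

*(2) If $\mu<1/2$, there are arbitrarily large networks of bounded degree in which $O(1)$ seeds have spread $\Omega(n)$.*

*(3) If $\mu<1/2$ and $F$ is not concave, there is a constant $\Delta$ such that, for every $\epsilon>0$, influence maximization is NP-hard to approximate within $n^{1-\epsilon}$ on networks of maximum degree at most $\Delta$.*

For concave $F$, the randomized greedy algorithm has a constant ratio [20]. So, unless NP = RP, **a unimodal $F$ admits a constant ratio for every fixed degree bound if and only if $F$ is concave or $\mu\ge1/2$.**

**Arbitrary Thresholds.** In general the mean must be replaced by

$$R=\sup_{0<x\le1}\frac{2H(x)}{x^2}\ \ge\ \max\{\beta,\ 2(1-\mu)\}.$$

For a deterministic threshold $\delta$, the condition $R>1$ means $\delta<1/2$, which is Morris's boundary. For concave $F$ we have $R=\beta$, and $R>1$ is the large-degree form of Watts's cascade condition [18].

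**Theorem 2.2.** *(1) If $R<1$, there are constants $C$ and $d_0$ such that $\mathbb E\,\mathrm{vol}(I\setminus S)\le C|\partial S|$ for every network of minimum degree at least $d_0$ and every $S$.*

*(2) If $R>1$, then for every $d$ there are a constant $\Delta$ and arbitrarily large networks with degrees in $[d,\Delta]$ in which $O(1)$ seeds have spread $\Omega(n)$.*

*(3) If $R>\max\{1,\beta\}$, then for every $d$ there is a constant $\Delta$ such that, for every $\epsilon>0$, influence maximization is NP-hard to approximate within $n^{1-\epsilon}$ on networks with degrees in $[d,\Delta]$.*

**Hardness.** The condition in part (3) has a simple meaning. Suppose that each node spends a share $\lambda<1$ of its edges on the cascade. If $\lambda R>1$, a broad front keeps moving. If $\lambda\beta<1$, scattered adopters die out. When both hold, a chain of expanders acts as a wire with two stable states, and we can build gates from it. The proofs of both theorems are in Appendices A–C.

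## 3 Algorithms

**Conservation of Influence.** For $v\notin S$, let $I^{-v}\subseteq I$ be the final set when $v$ is *blocked*: it stays in the graph but never adopts. Put $y_v=x_v(I^{-v})$. The two processes agree until $v$ adopts. Hence $y_v$ is independent of $\delta_v$, and

$$v\in I\iff\delta_v\le y_v,\qquad\qquad v\notin I\implies I=I^{-v}.\tag{1}$$

In particular, $\Pr[v\in I]=\mathbb E F(y_v)$.

Order $I$ by time of adoption, breaking ties arbitrarily, and place the inactive nodes last. On each edge with an active end, send one unit of flow from the earlier end to the later one. Let $\phi_v$ be the net inflow of a non-seed $v$. Every neighbor that sends flow to $v$ lies in $I^{-v}$. If $v\in I$, then $\phi_v\ge2\lceil d_v\delta_v\rceil-d_v$. Otherwise $\phi_v=d_vy_v$. Averaging over $\delta_v$ gives

$$\mathbb E[\phi_v\mid y_v]\ \ge\ d_v\,c_F(y_v)+2\,\omega_{d_v}(y_v),\tag{2}$$

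where $\omega_d(y)=\mathbb E[(\lceil d\delta\rceil-d\delta)\mathbf 1_{\delta\le y}]\ge0$ and

$$c_F(y)=\mathbb E\big[(2\delta-1)\mathbf 1_{\delta\le y}+y\,\mathbf 1_{\delta>y}\big]=y-(1-y)F(y)-2H(y).\tag{3}$$

The non-seeds receive exactly $|\partial S|$ units in total. Thus, for every $F$ and every network,

$$\sum_{v\notin S}\mathbb E\big[d_v\,c_F(y_v)+2\,\omega_{d_v}(y_v)\big]\le|\partial S|.\tag{4}$$

The quantity $c_F(y)$ bounds from below the influence that a node absorbs, per edge, when the network offers it the share $y$.

**Lemma 3.1.** *If $F$ is unimodal and $\mu\ge1/2$, then $c_F(y)\ge(2\mu-1)\max\{y,F(y)\}$ for all $y\in[0,1]$.*

So no node emits more than it receives on average, however the network is arranged.

**Linearized Algorithm.** Theorem 2.1(1) gives the ratio $O(\Delta)$, which is weak on networks with hubs. We can do better by replacing $F$ with its tangent at zero. Let $\sigma_\beta$ be the spread in the LT model in which every edge into $v$ has weight $\beta/d_v$.

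**Theorem 3.2.** *Let $F$ be unimodal with $\mu>1/2$ and $\beta>0$. Then $\beta<1$, and there are constants $C,\alpha>0$ such that*
$$\sigma_\beta(S)\le\sigma(S)\le C\Delta^{1-\alpha}\sigma_\beta(S)$$
*for every network and every $S$.*

The proof shows that the cascade decays exponentially in a suitable random distance from the seeds, and that $\sigma_\beta$ controls the size of the balls in this distance.

> **Algorithm 1** `Linearize`$(G,k,\beta)$
> 1. Give every edge into $v$ the weight $\beta/d_v$.
> 2. Run `IMM` [17] on this LT instance with budget $k$ and accuracy $0.1$.
> 3. Output the resulting seed set.

`IMM` takes expected time $O(k|E|\log n)$ and returns a 2-approximation for $\sigma_\beta$ with probability at least $1-1/n$. So Algorithm 1 has ratio $O(\Delta^{1-\alpha})=O(n^{1-\alpha})$. For non-concave unimodal $F$ with $\beta>0$, the $n^{1-\epsilon}$-hardness therefore ends at $\mu=1/2$ even without a degree bound.

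## 4 Examples

We report no experiments. Instead we apply the theorems to concrete distributions, beginning with the four tested in [20].

**Linear and Concave Thresholds.** For $F(x)=x$ we have $c_F\equiv0$, so the LT model lies exactly on the boundary. For $F(x)=\sqrt x$ we have $\mu=1/3$. The product can go viral, and the problem remains approximable because $F$ is concave.

**Convex Threshold.** For $F(x)=x^2$ we have $\mu=2/3$, so $\mathbb E\,\mathrm{vol}(I\setminus S)\le3|\partial S|$. On a regular network, any $k$ seeds are within a factor 4 of the optimum.

**Majority Vote.** For $\delta_v\equiv1/2$, one seed activates an entire path. So continuity of $F$ is needed in Theorem 2.1(1) at $\mu=1/2$.

**Gamma Payoffs.** Let $p_{vA}$ and $p_{vB}$ be independent Gamma variables with a common scale and shapes $a,b>1$. Then $\delta_v\sim\mathrm{Beta}(a,b)$, which is unimodal and not concave. At bounded degree the ratio is constant if $b\le a$, and the problem is $n^{1-\epsilon}$-hard if $b>a$.

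**Two Types.** Let $\delta_v=1/4$ with probability $0.4$ and $\delta_v=3/4$ otherwise. Then $\mu=0.55$ and $R=0.9$. On a deep tree with inner degree 4, one seed starts a branching process of mean $1.2$, so its spread is unbounded. The same holds if both atoms are spread slightly to the left. Hence we can drop neither unimodality in Theorem 2.1(1) nor the minimum degree in Theorem 2.2(1).

## 5 Conclusions

For unimodal thresholds, we have determined when a small seed set can go viral in the CG model and when good seeds can be found on bounded-degree networks. Apart from the concave case, both answers change at mean threshold 1/2. For arbitrary thresholds and large minimum degree, $R$ takes the place of the mean.

Three questions remain open. For distributions that are not unimodal, we do not settle the case $R=1$, nor the approximability when $R=\beta>1$. We also do not determine the best dependence on $\Delta$ when $\mu\ge1/2$; our exponent $\alpha$ is small.

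## A Proof of Theorem 2.1

**(1)** If $\mu>1/2$, then (4) and Lemma 3.1 give $(2\mu-1)\sum_{v\notin S}d_v\,\mathbb EF(y_v)\le|\partial S|$, as claimed.

Let $\mu=1/2$, so that $c_F\ge0$. By (4), it suffices to find $\gamma>0$ with $c_F(y)+2\omega_d(y)\ge\gamma F(y)$ for all $d\ge1$ and all $y=j/d\in[0,1]$. For uniform $F$ we have $2\omega_d(j/d)=j/d$, so $\gamma=1$ works.

Suppose $F$ is not uniform. If $m=0$ or $\beta\ge1$, unimodality gives $F(x)\ge x$ on $[0,1]$, and $H(1)=1/2$ would force $F$ to be uniform. So $\beta<1$. Let $a=\max\{y:F(y)=0\}$. If $a=0$, then $c_F(y)/y\to1-\beta>0$ as $y\downarrow0$, and $F(y)\le y$ near zero. If $a>0$, then $c_F(a)=a>0$. In both cases there is $y_0>a$ such that $c_F$ is at least a positive multiple of $F$ on $[0,y_0]$.

For $y\ge y_0$ we have $\omega_d(y)\ge\omega_d(y_0)$. Since $F$ has a density, $\omega_d(y_0)$ is positive for every $d$. It tends to $F(y_0)/2>0$ by the Riemann–Lebesgue lemma for periodic functions. So $\inf_d\omega_d(y_0)>0$, and $\gamma$ exists.

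**(2) and (3)** Here $R\ge2(1-\mu)>1$. By Theorem 2.2, it remains to show that $R>\beta$ when $F$ is not concave. In that case $m>0$, $\beta$ is finite, and $F(x)\ge\beta x$ on $[0,m]$. If this inequality is strict somewhere, then $2H(m)>\beta m^2$. Otherwise, non-concavity means that $m<1$ and that the right derivative of $F$ at $m$ exceeds $\beta$. Then $2H(x)>\beta x^2$ for $x$ slightly above $m$. ∎

## B Proof of Theorem 2.2(1)

Write $\delta_v=F^{-1}(\theta_v)$ with independent uniform $\theta_v\in(0,1)$, and put $p_v=F(y_v)$. By (1), $v\in I$ if and only if $\theta_v\le p_v$. All sums below run over non-seeds. Let

$$K=\sum_v\mathbb Ep_v,\qquad M=\sum_vd_v\,\mathbb Ep_v=\mathbb E\,\mathrm{vol}(I\setminus S),\qquad Q=\sum_vd_v\,\mathbb Ep_v^2.$$

**Step 1: a cascade needs many internal edges.** Let $e$ be the number of edges inside $I\setminus S$. An active non-seed $v$ has at least $d_v\delta_v$ earlier neighbors, so $\sum_vd_v\delta_v\mathbf 1_{v\in I}\le|\partial S|+e$. For $p\in[0,1]$,

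$$\int_0^p\big(p-F^{-1}(s)\big)\,ds\le\mathbb E(p-\delta)_+=H(p)\le Rp^2/2.$$

Hence $\mathbb E[\delta_v\mathbf 1_{v\in I}\mid p_v]\ge(1-R/2)p_v^2$, and

$$(1-R/2)\,Q\le|\partial S|+\mathbb Ee.\tag{5}$$

**Step 2: one edge.** Take adjacent non-seeds $u,v$ and fix all other thresholds. Let $a$ be the value of $F(x_u(\cdot))$ at the final set when both nodes are blocked. Let $a+s$ be its value when $u$ is blocked and $v$ is seeded. Define $b$ and $b+t$ symmetrically for $v$. Then $s,t\ge0$ and

$$p_u=a+s\,\mathbf 1_{\theta_v\le b},\qquad p_v=b+t\,\mathbf 1_{\theta_u\le a}.$$

Put $\xi_u=1-2\theta_u$. Integrating over $\theta_u$ and $\theta_v$ gives

$$\Pr[u,v\in I]=ab+at+bs,\qquad\mathbb E[p_up_v]=(a+bs)(b+at),$$
$$\mathbb E[\xi_u\mathbf 1_{v\in I}]=a(1-a)t,\qquad\mathbb E[\xi_v\mathbf 1_{u\in I}]=b(1-b)s.$$

The first quantity is at most the sum of the other three. Average over the remaining thresholds, sum over edges, and use $p_up_v\le(p_u^2+p_v^2)/2$. With $\Xi_v=\sum_{u\in N(v)\setminus S}\xi_u$, we get

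$$\mathbb Ee\le Q/2+\sum_v\mathbb E[\Xi_v\mathbf 1_{v\in I}].\tag{6}$$

**Step 3: the correlation term.** This step is in the spirit of the influence bound for decision trees in [12]. Let $\mathcal F$ be generated by $I$ and $(\theta_u)_{u\in I}$. The event $I=X$ consists of a condition on the thresholds inside $X$ and the conditions $\theta_u>F(x_u(X))$ for $u\notin X$. So, given $\mathcal F$, the variables $\theta_u$ with $u\notin I$ are independent and uniform on $(p_u,1)$. Since $\mathbb E\,\Xi_v=0$, the law of total variance gives

$$\mathbb E\big[\mathbb E[\Xi_v\mid\mathcal F]^2\big]=\frac13\sum_{u\in N(v)\setminus S}\mathbb E\big[1-(1-p_u)^3\big]\le\sum_{u\in N(v)\setminus S}\mathbb Ep_u.$$

The right sides sum to at most $M$. Since $\mathbf 1_{v\in I}$ is $\mathcal F$-measurable, the Cauchy–Schwarz inequality bounds the sum in (6) by $\sqrt{KM}$. With (5),

$$\tfrac12(1-R)\,Q\le|\partial S|+\sqrt{KM}.\tag{7}$$

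**Step 4: from $Q$ to $M$.** Since $\beta\le R<1$, there are $\gamma,x_0>0$ with $(1+\gamma)F(y)\le y$ for $y\le x_0$. Wherever this inequality fails, $F(y)>x_0/(1+\gamma)$. So, with $C_1=(1+\gamma)^2/x_0$,

$$(1+\gamma)F(y)\le y+C_1F(y)^2\qquad(0\le y\le1).$$

Also $\sum_vd_v\,\mathbb Ey_v\le|\partial S|+M$, because $I^{-v}\subseteq I$. Therefore $\gamma M\le|\partial S|+C_1Q$. By (7), $M\le C_2(|\partial S|+\sqrt{KM})$ for a constant $C_2$. If the minimum degree is at least $d_0=4C_2^2$, then $C_2\sqrt{KM}\le M/2$, and so $M\le2C_2|\partial S|$. ∎

## C Proof of Theorem 2.2(2) and (3)

Fix a rational $\lambda<1$ with $\lambda R>1$. For part (3), choose it so that also $\lambda\beta<1$. Given a window $w$ and a sequence $(a_i)$, write $\bar a_i=\frac1{2w}\sum_{0<|j|\le w}a_{i+j}$.

### C.1 A moving front

**Lemma C.1.** *There are $p\in(0,1]$, $\eta>0$ and positive integers $w,T$ with the following property. Let $(a_i)_{-w<i\le T+w}$ be nonnegative. If $a_i\ge p$ for $i\le0$, and $a_i\ge F(\lambda\bar a_i-\eta)-\eta$ for $1\le i\le T$, then $a_1\ge p$.*

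*Proof.* Choose $x$ with $2\lambda H(x)>x^2$. Then $\int_0^{x/\lambda}(F(\lambda s)-s)\,ds>0$. The function

$$f_0(s)=\frac1\eta\int_{2\eta}^{3\eta}\big(F(\lambda s-t)-\eta\big)_+\,dt$$

is continuous and nondecreasing, and it tends to $F(\lambda s)$ almost everywhere as $\eta\to0$. Fix $\eta$ so that $\Psi(z)=\int_0^z(f_0(s)-s)\,ds$ is positive somewhere. Let $p$ be the smallest maximizer of $\Psi$ on $[0,\infty)$. Then $f_0(p)=p>0$, so $\eta<p\le1$.

Put $f(s)=\min\{p,f_0(s+\eta)\}$. We have $f\ge f_0$ on $[0,p]$, $f(s)=p$ for $s\ge p-\eta$, and $f(s)\le(F(\lambda s-\eta)-\eta)_+$. By compactness we can choose $w$ so that

$$\int_z^p(f(s)-s)\,ds\ge\Psi(p)-\Psi(z)>\frac1w\qquad(0\le z\le p-\eta).\tag{8}$$

Define sequences $q^t$ on $\mathbb Z$ as follows. For $i\le0$, let $q_i^t=p$. For $i\ge1$, let $q_i^0=0$ and $q_i^{t+1}=f(\bar q_i^t)$. These numbers are nonincreasing in $i$ and nondecreasing in $t$. Let $q$ be the limit sequence, $u=\bar q$, and $z=\lim_{i\to\infty}q_i$. Then $q_i\ge f(u_i)$ for all $i$, and $u$ descends from $p$ to $z$ in steps of at most $1/(2w)$.

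For every integer $\ell$, telescoping gives $\sum_iq_i(q_{i-\ell}-q_{i+\ell})=\ell(p^2-z^2)$. Averaging over $\ell=j+1$ with $0<|j|\le w$ yields

$$p^2-z^2=\sum_iq_i(u_{i-1}-u_{i+1})\ge\sum_if(u_i)(u_{i-1}-u_{i+1})\ge2\int_z^pf-\frac1{2w}.$$

The last step holds because the sum is an upper plus a lower Riemann sum of the monotone function $f$. By (8), $z>p-\eta$. So $\bar q_1^t>p-\eta$ for some finite $t$, and $q_1^{t+1}=p$.

Take $T=1+tw$. Induction on $s$ gives $a_i\ge q_i^s$ for $-w<i\le T+w-sw$. The case $s=t+1$ proves the lemma. ∎

### C.2 Gadgets

Choose $\kappa=1/r$, with $r$ an integer, so that $2\kappa\le\eta$ and $\kappa<1-\lambda$.

For part (3) we need one more condition on $\kappa$. Fix $\rho_0\in(\lambda\beta,1)$ and $C_0>0$ with $F(\lambda z)\le\rho_0z+C_0z^2$ for all $z\ge0$. Fix $\tau>0$ with $\rho:=\rho_0+3C_0\tau<1$. Take $\kappa\le\tau$ so small that

$$F(\lambda\tau+3\kappa)+3\kappa\le\tau.\tag{9}$$

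Finally, let $D\ge\max\{T,4/\kappa^3\}$ be a sufficiently large integer constant.

For fixed $D'\ge D$ and all large even $W$, one can construct in deterministic polynomial time a $D'$-regular graph on $W$ nodes whose nontrivial eigenvalues are at most $2\sqrt{D'}$ in absolute value [1]. We call its bipartite double cover a *link of degree $D'$*.

A *gadget* of width $W$ and length $h$ has *layers* $L_1,\dots,L_h$ of $W$ nodes each. For every integer $i$, put

$$D_i=D+\max\{0,\min\{i,\ h+1-i,\ D^2\}\}.$$

Layers with $D_i=D+D^2$ are *ports*. A network is assembled from gadgets by three rules.

1. Layers $L_i$ and $L_j$ with $0<|i-j|\le w$ are joined by a link of degree $\min\{D_i,D_j\}$.
2. The left end may be *fed* by a list of earlier gadgets, with repetitions allowed, whose widths sum to $W$. We then form sets $L_{1-w},\dots,L_0$, each the union of one unused port from every entry of the list. They are linked to the layers as in rule 1. The right end may be fed in the same way through $L_{h+1},\dots,L_{h+w}$. Every gadget is made long enough to supply the ports requested from it.
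3. Each node $v$ of a layer $L_i$ is joined to all nodes of a private clique, whose size is chosen so that $d_v=\lceil2wD_i/\lambda\rceil$.

For large $D$, each link of a gadget carries between $(1-\kappa)\lambda/(2w)$ and $\lambda/(2w)$ of the degree of an incident node of that gadget. A port node has at most $wD$ further edges, into the gadget that it feeds. These carry at most a share $\kappa$ of its degree, which makes feeding effectively one-way. The clique of $v$ has at least $(1-\lambda-\kappa)d_v\ge d$ nodes. So all degrees lie in $[d,\Delta]$, where $\Delta=\lceil2w(D+D^2)/\lambda\rceil$.

Fix a gadget and a set $X\subseteq V$. Let $a_j=|X\cap L_j|/W$ be the *density* of $X$ in $L_j$. For $v\in L_i$, let $z_v$ be the average, over its $2w$ links, of the share of its link neighbors that lie in $X$. Missing sets and links count as zero. Regularity, the eigenvalue bound and Jensen's inequality give

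$$\frac1W\sum_{v\in L_i}z_v=\bar a_i,\qquad\frac1W\sum_{v\in L_i}(z_v-\bar a_i)^2\le\kappa^3\bar a_i.\tag{10}$$

Hence $|z_v-\bar a_i|\le\kappa$ for all but a share $\kappa$ of the layer. Moreover, $x_v(X)\ge\lambda z_v-\kappa$. If $X$ avoids the clique of $v$, then $x_v(X)\le\lambda z_v+\kappa$, and the term $\kappa$ can be dropped when the gadget feeds nothing. These facts hold for all $X$, including sets that depend on the thresholds.

Let $\mathcal E$ be the event that, in every layer, the empirical distribution function of the thresholds is uniformly within $\kappa$ of $F$. A layer of width $W$ violates this with probability at most $2e^{-2\kappa^2W}$ [9]. A gadget *fires* if $I$ has density at least $p$ in each of its ports.

**Lemma C.2.** *On $\mathcal E$, a gadget fires if its first $w$ layers are seeded, or if one of its ends is fed by gadgets that all fire.*

*Proof.* Take $X=I$. All but a share $\kappa$ of $L_i$ have $x_v(I)\ge\lambda\bar a_i-2\kappa$. So $a_i\ge F(\lambda\bar a_i-2\kappa)-2\kappa$ for $1\le i\le h$. By assumption, $w$ consecutive sets at one end have density at least $p$. Lemma C.1 extends this, one layer at a time, until fewer than $T$ layers remain. Since $D^2\ge T$, all ports are reached. ∎

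**Proof of part (2).** Take gadgets of widths $W_0,2W_0,\dots,2^tW_0$ and a common constant length $h$. Feed each gadget after the first by the list containing its predecessor twice. Seed the first $w$ layers of the first gadget. For a large even constant $W_0$,

$$\Pr[\mathcal E^c]\le\sum_{j\ge0}2h\,e^{-2\kappa^22^jW_0}\le\tfrac12.$$

On $\mathcal E$ all gadgets fire. So $wW_0$ seeds have spread at least $p2^tW_0/2=\Omega(n)$. ∎

### C.3 Quiet gadgets

We turn to part (3). Assume for now that no seed lies in a private clique. A gadget of width $W$ is *bought* if it contains more than $\kappa W$ seeds. A family $\mathcal Q$ of gadgets is *quiet* if no member is bought and, at each fed end of a member of width $W$, the list entries outside $\mathcal Q$ have total width at most $\kappa W$.

**Lemma C.3.** *Let $\mathcal Q$ be quiet. If a member of width $W$ and length $h$ feeds nothing, then the expected number of active nodes in its layers is at most*
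$$\frac{W\,(1+2w+h\Pr[\mathcal E^c])}{1-\rho}.$$

*Proof.* We first show that, on $\mathcal E$, every $S_t$ has density at most $\tau$ in all layers of all members. This holds for $t=0$ because $\kappa\le\tau$. Suppose it holds for $t$, and take $X=S_t$. Then $\bar a_i\le\tau+\kappa$ in every member. A non-seed $v\in L_i\cap S_{t+1}$ adopted before every node of its clique, so $\delta_v\le\lambda z_v+\kappa$. Outside a share $\kappa$ of the layer, this is at most $\lambda\tau+3\kappa$. Allowing for seeds and for the empirical error, the density of $S_{t+1}$ is at most $F(\lambda\tau+3\kappa)+3\kappa$. By (9), this is at most $\tau$.

Now take $X=I$ in the given member. For a non-seed $v$, the set $I^{-v}\subseteq I$ avoids the clique of $v$. So $y_v\le\lambda z_v$ and $\Pr[v\in I]\le\mathbb EF(\lambda z_v)$. On $\mathcal E$ we have $\bar a_i\le2\tau$. By (10), the average of $F(\lambda z_v)$ over $L_i$ is then at most

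$$\rho_0\bar a_i+C_0(\bar a_i^2+\kappa^3\bar a_i)\le\rho\,\bar a_i.$$

Therefore $\mathbb Ea_i\le|S\cap L_i|/W+\rho\,\mathbb E\bar a_i+\Pr[\mathcal E^c]$. Sum over $1\le i\le h$ and use $\sum_i\bar a_i\le\sum_ia_i+2w$. ∎

### C.4 The reduction

A Label Cover instance is a biregular bipartite graph with sides $U$ and $B$, together with a map $\pi_{ub}:\Sigma\to\Sigma$ on each edge. A labeling satisfies the edge $ub$ if $\pi_{ub}$ sends the label of $u$ to the label of $b$. For every $s>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a share $s$ of the edges [2, 5, 14]. We take

$$K=w/\kappa,\qquad K'=4rK/\kappa,\qquad s=\kappa/(2rK')^2.$$

In the spirit of Feige's multi-prover system [5], a *test* is a tuple $(b,u_1,\dots,u_r)$ in which every $u_i$ is a neighbor of $b$. Repeat all tests equally often, so that their number $J$ is at least $2K|U|/\kappa$. Let $W_0$ be twice the size of the instance, which we may assume is large. The network has three kinds of gadgets.

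- For every $u\in U$ and $\ell\in\Sigma$, there is an unfed *label gadget* $(u,\ell)$ of width $W_0$.
- For every test, there is a *row* of gadgets of width $rW_0$. The first is unfed. It is followed by one gadget for each $(\ell_1,\dots,\ell_r)$ with $\pi_{u_1b}(\ell_1)=\dots=\pi_{u_rb}(\ell_r)$. The left end of this gadget is fed by $(u_1,\ell_1),\dots,(u_r,\ell_r)$, and its right end by the previous gadget of the row.
- There is one *reward gadget* of width $W=rW_0J$. Its left end is fed by the last gadgets of all rows.

Let $n_0\ge W$ be the number of nodes outside the reward gadget and its cliques. Give the reward gadget length $h=n_0^{\lceil2/\epsilon\rceil}$, and set $k=wW_0|U|$. The construction takes polynomial time, and $n=\Theta(Wh)$. There are polynomially many layers, so $h\Pr[\mathcal E^c]\le1/2$ for large instances.

**Satisfiable instances.** For every $u$, seed the first $w$ layers of the gadget of its label in a satisfying labeling. On $\mathcal E$ these gadgets fire, by Lemma C.2. Then some gadget in every row fires, then the last gadget of every row, and then the reward gadget. So $\mathrm{OPT}\ge pW(h-2D^2)/2=\Omega(n)$.

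**Arbitrary seed sets.** Let $|S|\le k$. Move each seed in a private clique to the owner of that clique. A clique affects the rest of the network only through its owner. So the original spread is at most $\Delta+1$ times the new expected number of active layer nodes.

At most $k/(\kappa W_0)=K|U|$ gadgets are bought. The reward gadget is not among them, since $\kappa W=W_0J\ge k$. Let $\Lambda(u)$ be the set of labels $\ell$ for which $(u,\ell)$ is bought. Call a test *spoiled* if its row contains a bought gadget, or if $\pi_{u_ib}(\Lambda(u_i))$ meets $\pi_{u_jb}(\Lambda(u_j))$ for some $i\ne j$.

Suppose that at most a share $\kappa$ of the tests is spoiled. In an unspoiled row, at most one of the $r=1/\kappa$ entries feeding any left end is bought. So the unbought label gadgets, the unspoiled rows and the reward gadget form a quiet family. Lemma C.3 gives

$$\sigma(S)=O(n_0+W)=O(n^{\epsilon/2}).\tag{11}$$

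**Instances of value at most $s$.** We show that every $S$ spoils at most a share $\kappa$ of the tests. Rows with a bought gadget account for a share of at most $K|U|/J\le\kappa/2$.

In a random test, each $u_i$ is uniform on $U$, and the lists have average size at most $K$. So some $\Lambda(u_i)$ has more than $K'$ labels with probability at most $rK/K'=\kappa/4$.

For fixed $i\ne j$, let $\zeta$ be the probability that both lists have at most $K'$ labels and their projections meet. Give each $u$ a random label from its list. Give each $b$ the projection of an independently drawn list label of a random neighbor. Use arbitrary labels for empty lists. This labeling satisfies an expected share of at least $\zeta/K'^2$ of the edges. Hence $\zeta\le sK'^2$, and all pairs together contribute at most $r^2sK'^2=\kappa/4$. The three shares add up to at most $\kappa$.

So $\mathrm{OPT}=\Omega(n)$ for satisfiable instances, and $\mathrm{OPT}=O(n^{\epsilon/2})$ for instances of value at most $s$. The reduction does not need to evaluate $\sigma$. By (11), an $n^{1-\epsilon}$-approximate seed set spoils more than a share $\kappa$ of the tests exactly when the instance is satisfiable, and this can be checked in polynomial time. ∎

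## D Proof of Lemma 3.1

We have $c_F(0)=0$ and $c_F(1)=2\mu-1\ge0$. For $y\ge m$, concavity of $F$ on $[y,1]$ gives

$$c_F(y)-c_F(1)=2\int_y^1F-(1-y)\big(1+F(y)\big)\ge0.$$

This proves the lemma on $[m,1]$.

Let $m>0$. On $(0,m)$, the right derivative of $c_F$ is $1-[F(y)+(1-y)F'_+(y)]$. The bracket is the value at 1 of the tangent to $F$ at $y$. It is nondecreasing in $y$, because $F$ is convex there. So $c_F$ is concave on $[0,m]$, and

$$c_F(y)\ge\frac ym\,c_F(m)\ge(2\mu-1)\frac ym.$$

Finally, convexity gives $y/m\ge\max\{y,F(y)\}$. ∎

## E Proof of Theorem 3.2

Put $g=\mu-1/2$. If $m=0$ or $\beta\ge1$, then $F(x)\ge x$ on $[0,1]$, which contradicts $\mu>1/2$. So $m>0$ and $\beta<1$. Convexity on $[0,m]$ and concavity on $[m,1]$ give $F(x)\ge\beta x$ on $[0,1]$. Running both models with the same uniform variables $\theta_v$ shows that $\sigma_\beta\le\sigma$. Also, $c_F\ge0$ implies $(1-x)F(x)\le x$, so $F(x)\le2x$ for all $x\ge0$.

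Let $U_j$ be the set that would be active after $j$ steps if every threshold $\delta_v$ were replaced by $g\delta_v$. Put $M_j=\mathbb E\,\mathrm{vol}(I\setminus U_j)$. Then $\sigma(S)\le\mathbb E|U_j|+M_j$.

**The size of $U_j$.** Let $Z_\ell$ be the sum of $\prod_{i=1}^\ell1/d_{v_i}$ over all simple paths $v_0,\dots,v_\ell$ that meet $S$ exactly in $v_0$. The live-edge form of the LT model gives $\sigma_\beta(S)=\sum_\ell\beta^\ell Z_\ell$ [4, 6].

Let $U_{j-1}^{-v}$ be defined like $U_{j-1}$, with $v$ blocked. A non-seed $v$ lies in $U_j$ only if $g\delta_v\le x_v(U_{j-1}^{-v})$. Hence

$$\Pr[v\in U_j]\le\frac2{gd_v}\sum_{u\in N(v)}\Pr[u\in U_{j-1}^{-v}].$$

The same bound holds when further nodes are blocked. Iterating it, with $\Theta=2/(g\beta)$, we obtain

$$\mathbb E|U_j|\le\sum_{\ell\le j}(2/g)^\ell Z_\ell\le\Theta^j\sigma_\beta(S).$$

**The decay of $M_j$.** For $j\ge1$, condition on $U_0,\dots,U_j$ and on the thresholds in $U_j$. The thresholds of the nodes $v\notin U_j$ remain independent. Each is conditioned on $g\delta_v>b_v$, where $b_v=x_v(U_{j-1})$. Its distribution function $F_v$ satisfies $F_v\le F$, and $F_v(y)=0$ whenever $gy\le b_v$. We claim that

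$$c_{F_v}(y)-\min\{b_v,y\}\ge gF_v(y).\tag{12}$$

If $gy\le b_v$, then $c_{F_v}(y)=y$ and the right side is zero. Otherwise, (3) and Lemma 3.1 show that the left side is at least $c_F(y)-gy\ge gF(y)$.

Consider the flow of Section 3 into $V\setminus U_j$. Node $v$ receives at most $d_v\min\{b_v,y_v\}$ units from $U_{j-1}$. The set $U_j\setminus U_{j-1}$ sends at most $\mathrm{vol}(I\cap(U_j\setminus U_{j-1}))$ units. Apply (2) with $F_v$ in place of $F$, use (12), and remove the conditioning. This gives $gM_j\le M_{j-1}-M_j$. By Theorem 2.1(1) and $|S|\le\sigma_\beta(S)$,

$$M_j\le(1+g)^{-j}M_0\le(1+g)^{-j}\,\frac{\Delta}{2g}\,\sigma_\beta(S).$$

**Balancing.** Take

$$j=\left\lfloor\frac{\ln\Delta}{\ln(\Theta(1+g))}\right\rfloor,\qquad\alpha=\frac{\ln(1+g)}{\ln(\Theta(1+g))}.$$

Then both $\mathbb E|U_j|$ and $M_j$ are $O(\Delta^{1-\alpha})\,\sigma_\beta(S)$. ∎
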